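# When Is the Malliavin Score an Itô Integral? Adapted Covering Vector Fields for Score-based Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirafzali et al. express the score of a stochastic differential equation (SDE) with additive noise through the Skorokhod integral of a covering vector field, and reduce it to an Itô integral when the drift is linear. We determine how far this reduction extends when the covering field is chosen freely and the noise may be degenerate. For smooth autonomous drifts with bounded derivatives, adapted covering fields exist if and only if the SDE is a triangular chain with linear links. In that case we give an explicit field whose variance has the optimal small-time order. For every other drift, there are a starting point and a direction in which a covering error $\varepsilon$ forces a variance of at least $c\log(1/\varepsilon)$. Chains with nonlinear links attain this order. Under a regularity assumption, a bracket condition strictly stronger than Hörmander's decides whether the error can be made small at all. For the active Brownian particle, the infimum of the error is exactly $e^{-T/2}$.

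## 1. Introduction

Score-based generative models reverse a noising SDE using the gradient of its log-density [17]. Training regresses a network on a random target whose conditional mean is this score. Linear SDEs supply such a target through their Gaussian transition law. Nonlinear SDEs usually have no explicit transition law.

Mirafzali et al. [12] obtain a target from Malliavin calculus, namely the Skorokhod integral of a covering vector field; see also [13, 14]. Their framework allows degenerate noise, as used in Langevin-type generative models [8]. For linear drifts their field is adapted, so the target is an Itô integral [12, Theorem 2]. For nonlinear drifts it generally anticipates, and the target involves the inverse Malliavin matrix and the second variation process. They also show that covering fields are far from unique. It is therefore natural to ask whether a better choice always removes the anticipation.

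The closest earlier result is due to Wang [18, Theorem 3.1], following Driver [9]. Wang obtains Itô weights when the noiseless components have linear drift and satisfy Kalman's rank condition, which includes elliptic equations with additive noise. The later results [1, 15] assume ellipticity, and [10] keeps the noiseless equation linear. For derivatives in the *initial* point, Arnaudon and Thalmaier [2] pose an analogous control problem and record a counterexample of Picard with multiplicative noise. We know of no earlier characterisation of the drifts that admit adapted covering fields.

In this paper we give that characterisation and prove lower bounds, valid for all adapted fields, outside the resulting class. Three ideas come from earlier work. The difficulty of reaching a random target with an adapted control of finite energy appears in [3, 11]. Gramian feedback is classical in linear control [6]. Our bracket criterion develops Picard's martingale obstruction by the duality argument used for constant coefficients in [4].

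Section 2 states the results, Section 3 describes the adapted field, and Section 4 treats three examples. Section 5 summarises, and the appendices contain the proofs.

## 2. Methodology

Consider
$$dX_t=b(X_t)\,dt+\sigma\,dB_t,\qquad X_0=x\in\mathbb R^m,\qquad 0\le t\le T. \tag{1}$$
The drift is smooth, with bounded derivatives of every positive order. The matrix $\sigma\neq0$ is constant, with columns $\sigma_1,\dots,\sigma_d$. A positive scalar schedule, with coefficients $\beta(t)b$ and $\sqrt{\beta(t)}\sigma$, reduces to (1) by a deterministic time change.

"Adapted" means progressively measurable for the completed Brownian filtration $(\mathcal F_t)$, and $\|\cdot\|_q$ is the $L^q(\Omega)$ norm. We write $\partial_v$ for differentiation along $v$, and set
$$\partial_\alpha=\partial_{\sigma_\alpha},\qquad [b,W]=\nabla W\,b-\nabla b\,W.$$

Let $Y$ be the first variation process and $\Phi(t,s)=Y_tY_s^{-1}$. The Malliavin derivative is $D_tX_T=\Phi(T,t)\sigma$. For a process $u$ with paths in $L^2([0,T];\mathbb R^d)$, solve
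$$\dot h_t=\nabla b(X_t)h_t+\sigma u_t,\qquad h_0=0. \tag{2}$$
Then $h_T=\int_0^TD_tX_T\,u_t\,dt$.

**Definition 1 (Covering and its cost).** A *direction field* is a smooth map $W:\mathbb R^m\to\mathbb R^m$ which, with all its derivatives, has polynomial growth. We say that $u$ *covers* $W$ if $h_T=W(X_T)$ almost surely. With $\inf\emptyset=\infty$, set
$$V_W(\varepsilon)=\inf\Big\{\mathbb E\int_0^T|u_t|^2dt:\ u\text{ adapted},\ \|h_T-W(X_T)\|_2\le\varepsilon\Big\}.$$

The covering fields of [12] correspond to the constant fields $W=e_k$. If $u$ is adapted and square integrable, its Skorokhod integral is $\delta(u)=\int_0^Tu_t\cdot dB_t$, with variance $\mathbb E\int_0^T|u_t|^2dt$. Malliavin duality [16] gives
$$\big|\mathbb E[\partial_e\varphi(X_T)]-\mathbb E[\varphi(X_T)\delta(u)]\big|\le\|h_T-e\|_2\,\|\nabla\varphi(X_T)\|_2,\qquad \varphi\in C_b^1.$$
Thus $V_e(\varepsilon)$ is the least variance of an Itô target with covering error $\varepsilon$. If such fields $u_k$ cover every $e_k$ exactly, then by [18, Theorem 2.4] $X_T$ has a density $p$ and
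$$\partial_{y_k}\log p(y)=-\mathbb E\Big[\int_0^Tu_k(t)\cdot dB_t\,\Big|\,X_T=y\Big]. \tag{3}$$
Our lower bounds concern this route to (3). Martingale representation also writes a square-integrable score as an Itô integral, but its integrand is defined through the unknown density.

### 2.1 Exact covering

Put $A=\nabla b(0)$, $E_{-1}=\{0\}$, and
$$E_j=\operatorname{ran}\sigma+\operatorname{ran}A\sigma+\dots+\operatorname{ran}A^j\sigma.$$
Let $P_j$ and $\Pi_j$ be the orthogonal projections onto $E_j\cap E_{j-1}^\perp$ and $E_j^\perp$, respectively.

**Definition 2 (Chains).** Equation (1) is a *chain* if:

- $E_n=\mathbb R^m$ for some $n$, which we take minimal;
- $\nabla b(y)E_j\subset E_{j+1}$ for all $y$ and $j$;
- the *links* $N_j(y)=P_{j+1}\nabla b(y)P_j$ satisfy $N_jN_j^\top\ge cP_{j+1}$ for some $c>0$, uniformly in $y$.

The links are *linear* if the matrices $N_j$ do not depend on $y$.

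Chains of this type are studied in [7]. Equation (1) is a chain with linear links exactly when some $E_n$ equals $\mathbb R^m$ and, for every $j\ge0$,
$$(\nabla b(y)-A)E_j\subset E_j\quad\text{for all }y. \tag{C$_j$}$$
In the blocks $X^{(j)}=P_jX$, such a chain reads
$$dX^{(0)}=f_0(X)\,dt+\sigma\,dB,\qquad dX^{(j)}=\big(N_{j-1}X^{(j-1)}+f_j(X^{(j)},\dots,X^{(n)})\big)dt.$$
Wang's theorem treats the case in which $f_1,\dots,f_n$ are linear.

**Theorem 1 (Classification).** *Fix $T>0$. The following are equivalent.*

1. *For every $x$ and $k$, some adapted $u$ with $\int_0^T|u_t|^2dt<\infty$ almost surely covers $e_k$.*
2. *For every $x$ and $e$, some adapted $u$ with $\sup_{t<T}\|u_t\|_q<\infty$ for all $q<\infty$ covers $e$.*
3. *Equation (1) is a chain with linear links.*

*In this case, fix $x$ and $e\in E_j\setminus E_{j-1}$. For $T\le1$, the field of Section 3 satisfies $\mathbb E\,\delta(u)^2\le CT^{-(2j+1)}$. Every field in $\operatorname{Dom}\delta$ covering $e$, adapted or not, satisfies $\mathbb E\,\delta(u)^2\ge cT^{-(2j+1)}$.*

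*Proof.* See Appendix D. ∎

No triangular structure is assumed in statement 1. Adaptedness forces it.

### 2.2 The cost of approximate covering

If every (C$_j$) holds but no $E_j$ equals $\mathbb R^m$, then $h_T$ stays in the proper subspace $\bigcup_jE_j$. The remaining case is that some (C$_j$) fails.

**Theorem 2 (Logarithmic lower bound).** *Let $j$ be the first index for which* (C$_j$) *fails, and put*
$$\Gamma_e(y)=\Pi_j\,(\partial_e\nabla b)(y)\,A^j\sigma.$$

1. *Every adapted $u$ with almost surely finite energy satisfies $\mathbb P\big(h_T=e,\ \Gamma_e(X_T)\ne0\big)=0$.*
2. *If $\mathbb P(\Gamma_e(X_T)\ne0)>0$, then $V_e(\varepsilon)\ge c\log(1/\varepsilon)$ for some $c>0$ and all small $\varepsilon$. For every $T$, this hypothesis holds for some $x$ and some $e=e_k$.*
3. *If (1) is a chain, then for every $x,e$ we have $V_e(\varepsilon)\le C\log(1/\varepsilon)$ for all small $\varepsilon$.*

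*Proof.* See Appendix D. ∎

A change of variables turns constant directions into direction fields, and might seem to offer a way around Theorem 2. For chains we can identify every direction field that can be covered. Set
$$W_0=W,\qquad W_{l+1}=[b,W_l].$$

**Theorem 3 (Direction fields).** *Let (1) be a chain and fix $T>0$. A direction field $W$ can be covered from every $x$ by an adapted field of almost surely finite energy if and only if*
$$\partial_\alpha W_l(y)\in E_{l-1}\qquad\text{for all }y,\ \alpha,\ \text{and }0\le l\le n. \tag{4}$$

*Proof.* See Appendix D. ∎

### 2.3 When approximation is impossible

Beyond chains, the relevant subspaces move with the state. Define
$$\mathcal AW=[b,W]-\tfrac12\sum_\alpha\partial_\alpha^2W.$$
Starting from $L_0(y)=\operatorname{ran}\sigma$, and using smooth sections, set
$$K_j(y)=\{W(y):W\text{ is a section of }L_j,\ \partial_\alpha W(y)\in L_j(y)\text{ for all }\alpha\},$$
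$$L_{j+1}(y)=L_j(y)+\operatorname{span}\{\mathcal AW(y):W\text{ is a section of }K_j\}.$$
Let $L=\bigcup_jL_j$, and let $P(y)$ be the orthogonal projection onto $L(y)$.

We call (1) *regular* if:

- all $L_j$ and $K_j$ have constant rank;
- $\partial_\alpha P$, $\partial_\alpha^2P$ and $\partial_bP$ are bounded;
- the nonzero singular values of $\mathcal S(y):L(y)\ni v\mapsto((\partial_\alpha P)v)_{\alpha\le d}$ are bounded away from zero.

Given constant ranks, the last two conditions are automatic when $L=\mathbb R^m$ or $b$ is periodic. Chains are regular, with $L_j=E_j$.

**Theorem 4 (Bracket criterion).** *Suppose that (1) is regular. If $L=\mathbb R^m$, then $V_e(\varepsilon)<\infty$ for all $x,T,e$ and $\varepsilon>0$. Otherwise there is a constant $C$ such that, for all $x,e$ and $T\le1$, every square-integrable adapted field satisfies*
$$\|h_T-e\|_2\ge\operatorname{dist}(e,L(x))-CT|e|.$$

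*Proof.* See Appendix E. ∎

In Hörmander's condition, a bracket with a noise field supplies a new direction. Here a section can be used further only if those brackets supply nothing new.

## 3. Algorithms

Let (1) be a chain and write $\tau=T-t$. Define
$$S_\tau=\sum_{j=0}^n\tau^{j+1}P_j,\qquad M(y)=\sum_{j=0}^n(j+1)P_j+\sum_{j=0}^{n-1}N_j(y),\qquad g_l(\tau,y)=\sum_{i=0}^l\frac{\tau^i}{i!}W_i(y).$$
Let $Q(y)=\mathcal G(y)^{-1}$, where
$$(M+I)\mathcal G+\mathcal G(M+I)^\top=2\sigma\sigma^\top. \tag{5}$$
The vector $g_n(\tau,X_t)$ predicts the value of $h_t$ that the uncontrolled dynamics would carry to $W(X_T)$. We steer towards it by
$$u_t=-\sigma^\top Q(X_t)z_t,\qquad z_t=S_\tau^{-1}\big(h_t-g_n(\tau,X_t)\big). \tag{6}$$

**Algorithm 1. Itô score target for a chain with linear links**

1. Solve (5) once. The matrix $Q$ is constant.
2. Simulate (1). For each $W=e_k$, integrate (2) with the feedback (6) along the same path.
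3. Accumulate $\delta(u_k)=\int_0^Tu_k\cdot dB$.
4. Regress $-\delta(u_k)$ on $X_T$.

Neither the Malliavin matrix nor the second variation process is computed. The predictor uses derivatives of $b$ up to order $n$, so first derivatives suffice when $n\le1$.

## 4. Examples

Take $\sigma=e_1$ and $x=0$. All three equations below satisfy Hörmander's condition.

**A linear link.** Let $b(y)=(0,\ y_1+\frac12\sin y_2)$. Solving (5) gives $Q=\begin{pmatrix}5&15\\15&75\end{pmatrix}$. Hence $e$ is covered exactly by
$$u_t=-\frac{5r_t^1}{\tau}-\frac{15r_t^2}{\tau^2},\qquad (r_t^1,r_t^2)=h_t-e+\tau\nabla b(X_t)e.$$

**A nonlinear link.** Let $b(y)=(0,f(y_1))$ with $f(s)=s+\frac12\sin s$. Then $\Gamma_{e_1}(X_T)=-\frac12\sin(B_T)e_2$, which is almost surely nonzero. Every adapted field of finite energy therefore misses $e_1$ with probability one, and
$$V_{e_1}(\varepsilon)\asymp\log(1/\varepsilon).$$
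Condition (4) says that $W=(W^1,W^2)$ depends only on $y_2$ and that $f'\,\partial_{y_2}W^2=f''\,W^1$. Since $f'$ and $f''$ are linearly independent, only constant multiples of $e_2$ qualify. No frame of direction fields can be covered from every starting point.

**The active Brownian particle.** Let $b(y)=(0,\cos y_1,\sin y_1)$. Here
$$L=L_1=\operatorname{span}\{e_1,(0,-\sin y_1,\cos y_1)\},\qquad K_1=\operatorname{span}\{e_1\}.$$
Appendix E shows that, for every $T>0$,
$$\inf_u\|h_T-e_2\|_2=e^{-T/2}, \tag{7}$$
where the infimum is over all square-integrable adapted fields.

## 5. Summary

For autonomous additive-noise SDEs, the reduction of the Skorokhod target to an Itô integral extends exactly to chains with linear links. Nonlinear links impose a logarithmic variance cost. For regular systems that fail the bracket criterion, the covering error cannot be made small in all directions at short times, whatever the variance. Anticipating fields such as that of [12] are therefore necessary for a general theory.

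We have not treated general time-dependent coefficients or the discretisation error of Algorithm 1. The growth of $V_e(\varepsilon)$ also remains open for systems that satisfy the bracket criterion but are not chains.

## Appendix A. Notation and useful lemmas

In Appendices A–D, constants may depend on $b,\sigma,W$, on moment exponents, and on upper bounds for $T$ and $|x|$. They never depend on $u,t$ or $\varepsilon$. Matrix norms are Hilbert–Schmidt norms. The symbol $\omega_t$ denotes a quantity of the form $C(1+|X_t|)^C$.

Let $\bar X$ solve (1) without noise. Gronwall's inequality gives $\sup_t|X_t-\bar X_t|\le C\sup_t|B_t|$. Hence $\sup_t|X_t|$ has all exponential moments. Since $x\mapsto\bar X_T$ is onto, it also follows that
$$\text{for each }y\text{ there is an }x\text{ such that }X_T\text{ charges every neighbourhood of }y. \tag{8}$$

**Lemma 5.** *Suppose that $\nabla b(y)E_i\subset E_{i+1}$ for all $y$ and $i\le l-2$. Then*
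$$|\Pi_{l-1}\Phi(t,s)v|\le C|t-s|^{l-i}|v|,\qquad v\in E_i,\quad 0\le i\le l.$$

*Proof.* Expand $\Phi(t,s)$ in iterated integrals of $\nabla b(X)$. Terms with fewer than $l-i$ factors map $E_i$ into $E_{l-1}$. The remaining terms sum to $O(|t-s|^{l-i})$. ∎

**Lemma 6.** *Let $W=e$ be constant.*

1. *Suppose that* (C$_i$) *holds for all $i<j$. Then $\partial_vW_l\in E_{i+l-1}$ whenever $v\in E_i$ and $i+l\le j$. Moreover,*
$$\Pi_j\nabla W_{j+1}\sigma=-\Pi_j(\partial_e\nabla b)A^j\sigma.$$
2. *For a chain, $\partial_vW_l\in E_{i+l}$ whenever $v\in E_i$. If $e\in E_j$, then $W_l\in E_{j+l}$.*

*Proof.* For constant $v$,
$$\partial_vW_{l+1}=\nabla(\partial_vW_l)\,b+\nabla W_l\,\partial_vb-\nabla b\,\partial_vW_l-\nabla^2b[v,W_l]. \tag{9}$$
Derivatives of a field with values in a fixed subspace stay in that subspace. In particular, (C$_i$) is equivalent to $\nabla^2b[E_i,\cdot]\subset E_i$. It also implies $\nabla b\,E_i\subset E_{i+1}$.

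For part 1, use induction on $l$, starting from $\partial_vW_0=0$. If $v\in E_i$ and $i+l+1\le j$, the four terms of (9) lie in $E_{i+l-1}$, $E_{i+l}$, $E_{i+l}$ and $E_i$, respectively. This proves the inclusion.

Now let $i+l=j$ with $l\ge1$. The first, third and fourth terms lie in $E_j$. The second equals $\partial_{Av}W_l$ modulo $E_{j-1}$, because $(\nabla b-A)v\in E_i$. Hence $\Pi_j\partial_vW_{l+1}=\Pi_j\partial_{Av}W_l$. Iterating down to $W_1=-\partial_eb$ gives the formula.

For part 2, we have $\nabla^2b[E_i,\cdot]\subset E_{i+1}$, and the same induction puts all four terms of (9) in $E_{i+l+1}$. The last assertion follows from $W_{l+1}=\nabla W_l\,b-\nabla b\,W_l$. ∎

Finally, fix $l$, and put $g=g_l$ and $r_t=h_t-g(\tau,X_t)$. Since $[b,g]-\partial_\tau g=\tau^lW_{l+1}/l!$, Itô's formula gives
$$dr_t=\big(\nabla b(X_t)r_t+\sigma u_t-F_t\big)dt-\nabla g\,\sigma\,dB_t,\qquad F_t=\frac{\tau^l}{l!}W_{l+1}+\frac12\sum_\alpha\partial_\alpha^2g. \tag{10}$$
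All fields are evaluated at $(\tau,X_t)$, and $r_T=h_T-W(X_T)$.

## Appendix B. The lower bound

The noise arriving after time $t$ moves the required value of $h_t$ by an unpredictable amount. We compare this amount with the correction that the control can still make.

**Proposition 7.** *Let $l\ge0$. Suppose that $\nabla b\,E_i\subset E_{i+1}$ for $i\le l-2$, and that $\partial_\alpha W_i\in E_{i-1}$ for all $\alpha$ and $i<l$. Put $\Gamma=\Pi_{l-1}\nabla W_l\,\sigma$.*

1. *Every adapted field of almost surely finite energy satisfies $\mathbb P(h_T=W(X_T),\ \Gamma(X_T)\ne0)=0$.*
2. *If $\mathbb P(\Gamma(X_T)\ne0)>0$, then $V_W(\varepsilon)\ge c\log(1/\varepsilon)$ for small $\varepsilon$, where $c>0$ may depend on $x$ and $T$.*

*Proof.* Write $\Pi=\Pi_{l-1}$. The process $s\mapsto\Phi(t,s)$ is adapted and of finite variation on $[t,T]$. Hence (10) gives
$$\int_t^T\Phi(t,s)\nabla g\,\sigma\,dB_s-r_t=\int_t^T\Phi(t,s)(\sigma u_s-F_s)\,ds-\Phi(t,T)r_T. \tag{11}$$
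For $i<l$, both $\partial_\alpha W_i$ and $\partial_\alpha^2W_i$ lie in $E_{i-1}$, and they vanish if $i=0$. By Lemma 5, their contributions to $\Pi\Phi(t,s)\partial_\alpha g$ and $\Pi\Phi(t,s)\partial^2_\alpha g$ are at most $\tau^i\tau^{l-i+1}\omega_s$. For $i=l$, use $\Phi(t,s)=I+O(\tau)$. We obtain
$$|\Pi\Phi(t,s)\sigma|\le C\tau^l,\qquad |\Pi\Phi(t,s)F_s|\le\tau^l\omega_s,$$
$$\Big|\Pi\Phi(t,s)\nabla g\,\sigma-\frac{(T-s)^l}{l!}\Gamma(X_s)\Big|\le\tau^{l+1}\omega_s.$$
Also $\|\Gamma(X_s)-\Gamma(X_t)\|_2\le C\tau^{1/2}$. Write
$$\int_t^T\frac{(T-s)^l}{l!}\,dB_s=\kappa\,\tau^{l+1/2}\zeta_t,\qquad \kappa=\frac1{l!\sqrt{2l+1}},$$
so that $\zeta_t$ is standard Gaussian and independent of $\mathcal F_t$.

Apply $\Pi$ to (11) and divide by $\kappa\tau^{l+1/2}$. With the $\mathcal F_t$-measurable vector $a_t=\Pi r_t/(\kappa\tau^{l+1/2})$, this yields
$$|\Gamma(X_t)\zeta_t-a_t|\le C\tau^{-1/2}\int_t^T|u_s|\,ds+C\tau^{-l-1/2}|r_T|+\rho_t,\qquad \|\rho_t\|_2\le C\tau^{1/2}. \tag{12}$$

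*Part 1.* The first term on the right is at most $C(\int_t^T|u_s|^2ds)^{1/2}$. Thus, on $\{r_T=0\}$, the right side tends to zero in probability as $t\uparrow T$.

If $|\Gamma(X_t)|>\lambda$, some row of $\Gamma(X_t)$ has norm greater than $\lambda/\sqrt m$. The Gaussian density bound then gives
$$\mathbb P\big(|\Gamma(X_t)\zeta_t-a_t|\le\eta\ \big|\ \mathcal F_t\big)\le\sqrt m\,\eta/\lambda.$$
Letting $t\uparrow T$, we find $\mathbb P(r_T=0,\ |\Gamma(X_T)|>\lambda)\le\sqrt m\,\eta/\lambda$. Let $\eta\downarrow0$ and then $\lambda\downarrow0$.

*Part 2.* Let $u$ be square integrable with $\|r_T\|_2\le\varepsilon$. By independence, the left side of (12) has $L^2$ norm at least $\|\Gamma(X_t)\|_2$. This converges to $\|\Gamma(X_T)\|_2>0$. There are therefore $c_1,C_1,\tau_0>0$, independent of $u$ and $\varepsilon$, such that
$$\mathbb E\Big(\int_{T-\tau}^T|u_s|\,ds\Big)^2\ge c_1\tau\qquad\text{whenever}\qquad \tau_\varepsilon:=C_1\varepsilon^{2/(2l+1)}\le\tau\le\tau_0.$$
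Hardy's inequality, applied pathwise, gives
$$4\,\mathbb E\int_0^T|u_s|^2ds\ge\int_0^T\tau^{-2}\,\mathbb E\Big(\int_{T-\tau}^T|u_s|\,ds\Big)^2d\tau\ge c_1\log\frac{\tau_0}{\tau_\varepsilon}.\qquad∎$$

## Appendix C. Analysis of the feedback field

**Proposition 8.** *Let (1) be a chain and $\theta\in\{0,1\}$. Suppose that $\partial_\alpha W_l\in E_{l-1+\theta}$ for all $\alpha$ and $0\le l\le n$. Then (2) and (6) define adapted processes on $[0,T)$, and for every $q\ge1$,*
$$\|u_t\|_q+\|z_t\|_q\le C\tau^{-\theta/2}(1+|z_0|).$$

*Proof.* The matrix $M+I$ is block triangular, with diagonal blocks $(j+2)I$. Hence (5) has the unique solution
$$\mathcal G=2\int_0^\infty e^{-s(M+I)}\sigma\sigma^\top e^{-s(M+I)^\top}ds.$$
Surjectivity of the links gives $E_j+ME_j=E_{j+1}$. Thus the ranges of the matrices $M^i\sigma$ span $\mathbb R^m$, and $\mathcal G$ is positive definite.

The links stay in a compact set of surjective maps, and $\mathcal G$ depends smoothly on them. Consequently $cI\le Q\le CI$, and $Q$ has bounded first and second derivatives. Equation (5) also gives
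$$Q(M-\sigma\sigma^\top Q)+(M-\sigma\sigma^\top Q)^\top Q=-2Q. \tag{13}$$

With the feedback (6), equation (2) is a linear ODE with continuous adapted coefficients on $[0,T)$. The chain structure gives
$$S_\tau^{-1}\nabla b(X_t)S_\tau=\tau^{-1}\sum_jN_j(X_t)+R_t,\qquad |R_t|\le C.$$
Also $S_\tau^{-1}\sigma=\sigma/\tau$, and $|S_\tau^{-1}v|\le C\tau^{-j-1}|v|$ for $v\in E_j$. The hypothesis on $W$ therefore implies
$$|S_\tau^{-1}\partial_\alpha g_n|+|S_\tau^{-1}\partial^2_\alpha g_n|\le\tau^{-\theta}\omega_t.$$
Equation (10), with $l=n$, becomes
$$dz_t=\tau^{-1}\big[(M-\sigma\sigma^\top Q)z_t+f_t\big]dt+R_tz_t\,dt+\tau^{-\theta}k_t\,dB_t,\qquad |f_t|+|k_t|\le\omega_t.$$

Put $U_t=1+\tau^\theta z_t^\top Q(X_t)z_t$. Differentiating $\tau^\theta$ in $t$ contributes a nonpositive term. By (13) and Itô's formula, $dU=\mu\,dt+\nu\cdot dB$ with
$$\mu\le-\frac{2U}\tau+\frac{\omega_t\sqrt U}\tau+C(1+|X_t|)U,\qquad |\nu|^2\le CU^2+\frac{\omega_tU}\tau.$$
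By Young's inequality, the drift of $U^q$ is at most
$$-\frac{U^q}\tau+\frac{\omega_t}\tau+C_q(1+|X_t|)U^q.$$
Set $\mathcal E_t=\exp\big(-C_q\int_0^t(1+|X_s|)ds\big)$. The nonnegative process $\mathcal E_tU_t^q/\tau$ has drift at most $\omega_t/\tau^2$. Localisation and Fatou's lemma give
$$\mathbb E[\mathcal E_tU_t^q]\le\tau\Big(\frac{U_0^q}T+C\int_0^t\frac{ds}{(T-s)^2}\Big)\le U_0^q+C.$$
Since $\mathbb E\,\mathcal E_T^{-1}\le C$, Cauchy–Schwarz gives $\mathbb E\,U_t^{q/2}\le CU_0^{q/2}$. This proves the bound on $z$, and $|u_t|\le C|z_t|$. ∎

## Appendix D. Proofs of Theorems 1–3

**Proof of Theorem 3.** If (4) holds, apply Proposition 8 with $\theta=0$. Then $\sup_{t<T}\|u_t\|_q<\infty$ for every $q$, so $h$ extends continuously to $T$. Moreover, $h_t-g_n(\tau,X_t)=S_\tau z_t\to0$ in $L^2$. Hence $h_T=W(X_T)$.

If (4) fails, take the least $l$ at which it fails. Proposition 7 applies with $\Gamma\not\equiv0$. By (8), some $x$ has $\mathbb P(\Gamma(X_T)\ne0)>0$, and covering from that $x$ is impossible. ∎

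**Proof of Theorem 2.** By Lemma 6(1), Proposition 7 applies with $l=j+1$ and $\Gamma=-\Gamma_e$. This proves part 1 and the bound in part 2.

Suppose that every $\Gamma_{e_k}$ vanished identically. Since $E_j=E_{j-1}+\operatorname{ran}A^j\sigma$ and $\nabla^2b[E_{j-1},\cdot]\subset E_{j-1}$, we would have $\nabla^2b[E_j,\cdot]\subset E_j$. This is (C$_j$), a contradiction. Now (8) completes part 2.

For part 3, Lemma 6(2) permits $\theta=1$ in Proposition 8. Use the feedback until time $T-\eta$ and set $u=0$ afterwards. Its expected energy is at most $C(1+|z_0|)^2\log(T/\eta)$. Furthermore,
$$h_T=\Phi(T,T-\eta)\big(g_n(\eta,X_{T-\eta})+S_\eta z_{T-\eta}\big),$$
so $\|h_T-e\|_2\le C(1+|z_0|)\eta^{1/2}$. Take $\eta$ to be a small multiple of $\varepsilon^2$. ∎

**Proof of Theorem 1.** Clearly 2 implies 1.

Assume 1. By Theorem 2, every (C$_j$) holds. The subspace $\bigcup_jE_j$ then contains $\operatorname{ran}\sigma$ and is invariant under every $\nabla b(y)$, so it contains $h_T$. It must equal $\mathbb R^m$, which proves 3.

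Assume 3. Lemma 6(1) gives (4) for every constant field, and the proof of Theorem 3 gives 2.

Now let $e\in E_j\setminus E_{j-1}$ and $T\le1$. Lemma 6(2) gives $|z_0|=|S_T^{-1}g_n(T,x)|\le CT^{-j-1}$. Proposition 8 then gives $\mathbb E\,\delta(u)^2\le CT^{-2j-1}$.

For the lower bound, put $a=\Pi_{j-1}e\ne0$ and $H=a\cdot X_T$. The Gaussian Poincaré inequality [5] and Lemma 5 give
$$\operatorname{Var}H\le\mathbb E\int_0^T|a^\top\Phi(T,t)\sigma|^2dt\le CT^{2j+1}.$$
If $u\in\operatorname{Dom}\delta$ covers $e$, duality gives
$$|a|^2=a\cdot e=\mathbb E[(H-\mathbb EH)\delta(u)]\le CT^{j+1/2}\|\delta(u)\|_2.\qquad∎$$

## Appendix E. Proof of Theorem 4 and of (7)

Modulo $L_j$, the map $W\mapsto\partial_\alpha W$ is linear over smooth functions on sections of $L_j$. The same holds for $\mathcal A$ on sections of $K_j$, because
$$\mathcal A(fW)=f\mathcal AW+\Big(\partial_bf-\tfrac12\sum_\alpha\partial_\alpha^2f\Big)W-\sum_\alpha\partial_\alpha f\,\partial_\alpha W.$$
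Under constant rank, all these spaces are therefore smooth bundles, each spanned by the columns of its orthogonal projection. The sequence stabilises. Write $K$ for the final $K_j$, so that $\mathcal A$ maps sections of $K$ to sections of $L$.

### E.1 The case $L=\mathbb R^m$

Let $\xi\in L^2(\mathcal F_T;\mathbb R^m)$ be orthogonal to $h_T$ for every square-integrable adapted $u$. Put $\psi_t=\mathbb E[\Phi(T,t)^\top\xi\mid\mathcal F_t]$. By martingale representation,
$$d\psi_t=-\nabla b(X_t)^\top\psi_t\,dt+\sum_\alpha q_t^\alpha\,dB_t^\alpha. \tag{14}$$
Since $\mathbb E[\xi\cdot h_T]=\mathbb E\int_0^T\sigma^\top\psi_t\cdot u_t\,dt$, we have $\psi_t\perp L_0$. For any smooth $W$,
$$d(\psi\cdot W)=\Big(\psi\cdot[b,W]+\sum_\alpha\big(\tfrac12\psi\cdot\partial_\alpha^2W+q^\alpha\cdot\partial_\alpha W\big)\Big)dt+\sum_\alpha\big(q^\alpha\cdot W+\psi\cdot\partial_\alpha W\big)dB^\alpha. \tag{15}$$

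Suppose that $\psi_t\perp L_j(X_t)$ for all $t$. Then all coefficients in (15) vanish almost everywhere for each section of $L_j$.

Take a section $W$ of $K_j$. Each $\partial_\alpha W$ is a section of $L_j$, so its martingale coefficient gives $q^\alpha\cdot\partial_\alpha W=-\psi\cdot\partial_\alpha^2W$. Substituting this in the drift coefficient for $W$ gives $\psi\cdot\mathcal AW=0$. By continuity, $\psi_t\perp L_{j+1}(X_t)$ for all $t$.

By induction, $\psi_t\perp L(X_t)$. If $L=\mathbb R^m$, then $\xi=\psi_T=0$. The attainable vectors $h_T$ thus form a dense subspace of $L^2$, and $V_e(\varepsilon)<\infty$.

### E.2 The case $L\ne\mathbb R^m$

We construct a solution of (14) that stays orthogonal to $L$. Itô's formula gives
$$d(P\psi)=\Big[\Big(\partial_bP+\tfrac12\sum_\alpha\partial_\alpha^2P-P\nabla b^\top\Big)\psi+\sum_\alpha(\partial_\alpha P)q^\alpha\Big]dt+\sum_\alpha\big[(\partial_\alpha P)\psi+Pq^\alpha\big]dB^\alpha. \tag{16}$$
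Write $P^\perp=I-P$. First derivatives of $P$ exchange $L$ and $L^\perp$, and $(\partial_vP)W=P^\perp\partial_vW$ for sections $W$ of $L$. Hence $\mathcal S$ maps $L$ to $(L^\perp)^d$ and has kernel $K$.

For $\psi\in L^\perp$, take $q^\alpha=-(\partial_\alpha P)\psi+n^\alpha$ with $n^\alpha\in L^\perp$. The martingale terms in (16) vanish, and the drift is $Z\psi+\mathcal S^\top n$, where
$$Z=\partial_bP+\tfrac12\sum_\alpha\partial_\alpha^2P-P\nabla b^\top-\sum_\alpha(\partial_\alpha P)^2.$$

We claim that $Z\psi\in L\cap K^\perp=\operatorname{ran}\mathcal S^\top$. Differentiating $P^2=P$ twice gives
$$P^\perp(\partial_\alpha^2P)P^\perp=2P^\perp(\partial_\alpha P)^2P^\perp,$$
so $P^\perp ZP^\perp=0$. For a section $W$ of $K$ we have $(\partial_\alpha P)W=0$, and differentiating this gives $(\partial_\alpha^2P)W=-P^\perp\partial_\alpha^2W$. Therefore
$$P^\perp Z^\top W=P^\perp\mathcal AW=0,$$
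which proves the claim.

Choose $n$ to be the minimum-norm solution of $\mathcal S^\top n=-Z\psi$. For general $\psi$, apply this recipe to $P^\perp\psi$. We obtain $q^\alpha=J_\alpha(y)\psi$, where the matrices $J_\alpha$ are bounded by regularity.

Solve the linear equation (14) with this choice and a unit vector $\psi_0\perp L(x)$. The coefficients of (16) are bounded linear functions of $\psi$ that vanish when $P\psi=0$. They are thus bounded by $C|P\psi|$, and Gronwall's inequality gives $P(X_t)\psi_t=0$. In particular, $\sigma^\top\psi_t=0$.

It follows that $d(\psi\cdot h)=\sum_\alpha q^\alpha\cdot h\,dB^\alpha$. Both $\sup_t|\psi_t|$ and $\sup_t|h_t|$ lie in $L^2$, so $\mathbb E[\psi_T\cdot h_T]=0$. Hence
$$\|h_T-e\|_2\ge\frac{|\mathbb E\psi_T\cdot e|}{\|\psi_T\|_2}.$$
For $T\le1$, we have $|\mathbb E\psi_T-\psi_0|\le CT$ and $\|\psi_T\|_2\le e^{CT}$, uniformly in $x$. Choosing $\psi_0$ with $\psi_0\cdot e=\operatorname{dist}(e,L(x))$ proves Theorem 4. ∎

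### E.3 The active Brownian particle

The process $\psi_t^*=e^{t/2}(0,\cos B_t,\sin B_t)$ solves (14), and $\sigma^\top\psi^*_t=0$. Thus $\psi_T^*$ is orthogonal to every attainable $h_T$.

Conversely, by E.1, every such orthogonal vector is the terminal value of a process $\psi_t=a_t(0,\cos B_t,\sin B_t)$, where $a$ is a real Itô process. Write $da=\mu\,dt+\nu\,dB$. By (14), $a_te^{iB_t}$ has no drift, so $\mu-a/2+i\nu=0$. Hence $a_t=a_0e^{t/2}$.

The closure of the attainable subspace is therefore exactly $(\psi_T^*)^\perp$. Its distance from $e_2$ is
$$\frac{\mathbb E[\psi_T^*\cdot e_2]}{\|\psi_T^*\|_2}=e^{-T/2},$$
which is (7). ∎
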